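# Mirror-Image Estimation of Rényi Divergence Without Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mirror-image kernel plug-in estimator of Rényi-$\alpha$ divergence concentrates exponentially, but its known bias bounds require the derivatives of both densities to vanish on the boundary of $[0,1]^d$. We determine its bias without this requirement, for $\beta$-Hölder densities bounded above and away from zero, with clipping levels strictly outside these bounds. For every fixed real kernel that is even, bounded and compactly supported, the worst-case bias at bandwidth $h$ has exact order $\min\{1,h^\gamma+1/(nh^d)\}$. Here $\gamma=\min\{2\beta,\beta+2,\nu\}$, and $\nu\in\{2,3,4,5\}$ is determined by linear and nonlinear moments of the kernel. The value $5$ is attained. Hence some such kernel gives the rate $n^{-1/2}$ if and only if $d\le5$ and $\beta\ge\max\{d/2,d-2\}$. The obstruction at order five is the integral of a square, and we construct complex-valued kernels for which it disappears.

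## 1 Introduction

Divergence estimates are used to compare samples, to measure dependence, and to run learning algorithms whose inputs are distributions. The simplest nonparametric estimate substitutes two kernel density estimates into the definition of the divergence. On the unit cube, a standard way to avoid losing mass at the boundary is to reflect the data across the faces. Singh and Póczos (2014a) showed that the resulting *mirror-image* estimator of Rényi-$\alpha$ divergence satisfies an exponential concentration inequality at every bandwidth.

Their bias bound assumes that the derivatives of the densities vanish on the boundary. This is a strong restriction. For $d\ge2$ and smoothness $\beta>1$, it forces each density to be constant on the whole boundary. It also excludes the truncated Gaussians of their experiment. We therefore ask: *how accurate is the mirror-image estimator without this assumption, and can a good kernel compensate for its absence?*

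For density estimation, no kernel can. Reflection turns a nonzero slope into a corner, and smoothing the corner creates an error of order $h$. A divergence, however, depends only on the joint distribution of the values of the two densities. Pointwise errors can cancel if they nearly rearrange those values.

**Our main contribution** is to determine how far this cancellation goes, for Hölder densities bounded above and away from zero and for a fixed even, bounded, compactly supported kernel. With a real kernel, the boundary bias can be reduced to order $h^5$ and no further. Consequently, for sufficiently smooth densities, the parametric rate survives the loss of the boundary assumption exactly in dimensions $d\le5$. With a complex kernel, it survives in every dimension. Exponential concentration holds in all cases.

### Organization

Section 2 reviews earlier work. Sections 3 and 4 give the setting and the estimator. Section 5 states the results, which are proved in Section 6. Section 7 works out explicit kernels, and Section 8 concludes.

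## 2 Related Work

The closest work is that of Singh and Póczos (2014a,b), which builds on the bivariate entropy estimator of Liu et al. (2012). Under the boundary assumption, they give the bias rate $n^{-\beta/(\beta+d)}$, which is parametric when $\beta\ge d$. We go beyond this in three ways.

1. We make no assumption on derivatives at the boundary.
2. On this larger class we obtain a strictly better bias exponent, with a real kernel when $\beta<5$ and with a complex kernel for every $\beta$.
3. For each real kernel, we prove a matching lower bound at all bandwidths.

Reflection for density estimation was studied by Schuster (1985). Cline and Hart (1991) analyzed the effect of a corner on integrated squared error. The corner can be avoided by changing the smoother, through transformed reflections (Karunamuni and Alberts, 2005), smooth extensions (Mynbaev and Martins-Filho, 2019) or, for quadratic functionals, local polynomials (Cheng, 1997). We keep plain reflection. To our knowledge, the nonlinear kernel conditions and the barrier at order five below are new.

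Other divergence estimators correct the plug-in value. For periodic Hölder densities, Krishnamurthy et al. (2014) attain the rate $n^{-1/2}$ when $\beta>d/4$ and show that it is unattainable when $\beta<d/4$, extending Birgé and Massart (1995). Moon et al. (2018) cancel boundary bias by combining estimates at many bandwidths, and Berrett and Samworth (2023) use weighted nearest-neighbor estimators. Our lower bounds concern the mirror-image family only. They are not minimax bounds over all estimators.

We borrow several ideas. The concentration argument is that of Devroye (1991) and Singh and Póczos (2014a). The doubling of the Hölder exponent in Lemma 1 follows Giné and Nickl (2008). Cancelling bias with complex-valued perturbations appears in Stefanski (1989), and our power-sum construction uses the digit-sum partition of Prouhet (1851). Our sum-of-squares obstruction is similar in spirit to the multiplicativity of $L^p$ isometries (Rudin, 1976).

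## 3 Problem and Assumptions

### 3.1 Notation

Let $\mathcal X=[0,1]^d$. For $\beta>0$, let $\ell$ be the greatest integer strictly below $\beta$. The $C^\beta$ norm is the sum of the supremum norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder seminorms of those of order $\ell$. For a kernel $K$, write
$$K_h=h^{-1}K(\cdot/h),\qquad \mu_j=\int s^jK(s)\,ds,\qquad \widehat K(\omega)=\int K(s)\cos(\omega s)\,ds .$$
We say that $K$ has *order* $k$ if $\mu_j=0$ for $1\le j<k$. Positive constants $c,C$ may depend on all fixed parameters, including $d$ and $K$, but not on $n$, $h$ or the unknown densities.

### 3.2 Problem

Fix $\alpha\in(0,1)\cup(1,\infty)$. We observe independent samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$, and wish to estimate
$$D=\frac{\log T}{\alpha-1},\qquad T=\int_{\mathcal X}f(p,q),\qquad f(z_1,z_2)=z_1^\alpha z_2^{1-\alpha}.$$
With principal branches, $f$ is holomorphic where $\operatorname{Re}z_1,\operatorname{Re}z_2>0$.

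### 3.3 Assumptions

**Density Assumptions.** Fix $L>0$ and $0<\kappa_1<1<\kappa_2$. Both densities belong to the class $\Sigma$ of probability densities on $\mathcal X$ satisfying $\kappa_1\le p\le\kappa_2$ and
$$|\partial^ip(x)-\partial^ip(y)|\le L\|x-y\|^{\beta-\ell}\qquad\text{for all multi-indices with }|i|=\ell .$$
This class is bounded in $C^\beta$. It contains $1+g$ whenever $g$ is real, $\int g=0$, and $\|g\|_{C^\beta}$ is small enough.

**Kernel Assumptions.** A kernel is a bounded, even, measurable function $K$, real or complex, that vanishes outside $[-1,1]$ and has integral $1$. Evenness is what makes reflection preserve mass. The kernel does not change with $n$.

## 4 Estimator

For $h\in(0,1)$, the mirrored kernel is
$$W(x,y)=\prod_{j=1}^d\big[K_h(x_j-y_j)+K_h(x_j+y_j)+K_h(x_j+y_j-2)\big].$$
We also write $W$ for the corresponding integral operator on $\mathcal X$. Define
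$$\tilde p(x)=\sum_{i=1}^nw_iW(x,X_i),\qquad \tilde q(x)=\sum_{i=1}^nw_iW(x,Y_i).$$
The usual weights are $w_i=1/n$. We allow any deterministic weights with $\sum_iw_i=1$ and $|w_i|\le A/n$, where $A$ is fixed.

Let $Q$ be the rectangle $[\kappa_1/2,2\kappa_2]+\mathrm i[-\rho,\rho]$, where $\rho>0$ is so small that $\operatorname{Re}f>0$ on $Q^2$. Let $\Pi$ be the nearest-point projection onto $Q$, and put $F(z_1,z_2)=f(\Pi z_1,\Pi z_2)$. The estimator is
$$\widehat D=\frac{\log\widehat T}{\alpha-1},\qquad \widehat T=\operatorname{Re}\int_{\mathcal X}F(\tilde p,\tilde q).$$

For a real kernel and equal weights, this is the estimator of Singh and Póczos (2014a) with clipping levels $\kappa_1/2$ and $2\kappa_2$. The margin keeps clipping from adding a leading bias term where a density touches its bound.

## 5 Main Result

Random fluctuations are controlled without any boundary assumption. For all kernels, weights and bandwidths as above,
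$$\mathbb P\big(|\widehat D-\mathbb E\widehat D|>\varepsilon\big)\le2\exp\Big(-\frac{c_0\,n\varepsilon^2}{A^2\|K\|_1^{2d}}\Big),\tag{1}$$
where $c_0$ depends only on $\alpha$ and $Q$. In particular, the variance is $O(1/n)$. It remains to determine the worst-case bias
$$\mathcal B=\sup_{p,q\in\Sigma}|\mathbb E\widehat D-D| .$$

Define the smoothed corner $G$ and its moments $J_r$ by
$$G(t)=\int K(s)|t-s|\,ds,\qquad J_r=\int_0^1\big(G(t)^r-t^r\big)\,dt .$$
The *mirror order* of a real kernel is
$$\nu(K)=\begin{cases}2&\text{if }\mu_2\ne0,\\3&\text{if }\mu_2=0\text{ and }J_2\ne0,\\4&\text{if }\mu_2=J_2=0\text{ and }(\mu_4,J_3)\ne(0,0),\\5&\text{if }\mu_2=J_2=\mu_4=J_3=0.\end{cases}$$
Finally, let $\gamma_*=\min\{2\beta,\beta+2\}$.

**Theorem 1 (Exact bias).** *Let $K$ be a real kernel and let $\gamma=\min\{\gamma_*,\nu(K)\}$. There are $c,C,n_0$ such that, for all $n\ge n_0$, all $h\in(0,1)$ and all real weights as in Section 4,*
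$$c\min\Big\{1,\,h^\gamma+\frac1{nh^d}\Big\}\le\mathcal B\le C\min\Big\{1,\,h^\gamma+\frac1{nh^d}\Big\}.$$

**Theorem 2 (Best real kernels).** *There is a real kernel with $\nu(K)=5$. Every real kernel with $|\widehat K|\le1$ has $\nu(K)\le3$.*

Thus a real kernel must amplify some frequencies to get past order three, however many of its ordinary moments vanish. Optimizing over $h$ and using (1) answers our question.

**Corollary (Critical dimension).** *Let $\gamma=\min\{2\beta,\beta+2,5\}$. The smallest order of $\mathcal B$ attainable with a fixed real kernel and real weights is $n^{-\gamma/(\gamma+d)}$. It is attained with equal weights, $\nu(K)=5$ and $h\asymp n^{-1/(\gamma+d)}$. In particular, such an estimator can have worst-case mean squared error $O(1/n)$ if and only if*
$$d\le5\quad\text{and}\quad\beta\ge\max\{d/2,\;d-2\}.$$

Two of the obstructions in Theorem 1 come from positivity. The term $h^5$ comes from $\int_0^1(G^2-t^2)^2\,dt>0$, and the term $1/(nh^d)$ comes from $\sum_iw_i^2\ge1/n$. Both can be removed over the complex numbers.

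**Theorem 3 (Complex kernels).** *Fix $\beta>0$. There is a complex kernel for which (a) and (b) hold for all large $n$ and all $h\in(0,1)$.*

*(a) With equal weights, $\mathcal B\le C\big(h^{\gamma_*}+1/(nh^d)\big)$.*

*(b) For every integer $m\ge2$ there are complex weights, with $A$ depending only on $m$, such that $\mathcal B\le C_m\big(h^{\gamma_*}+(nh^d)^{-m/2}+1/n\big)$.*

*(c) Conversely, suppose $\gamma_*<d$, and fix any complex kernel and any $A$. Then $\mathcal B\ge cn^{-\gamma_*/d}$ for all large $n$, all weights and all bandwidths.*

By (a), a change of kernel alone gives the parametric rate in every dimension when $\beta\ge\max\{d/2,d-2\}$. If complex weights are also allowed, the parametric rate is attainable when $\gamma_*>d/2$: take $h=n^{-1/(2\gamma_*)}$ and $m$ large. By (c), it is unattainable when $\gamma_*<d/2$. The critical smoothness is then $\max\{d/4,d/2-2\}$, which equals the threshold $d/4$ of Krishnamurthy et al. (2014) exactly when $d\le8$.

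## 6 Proof of Main Result

Kernels and weights may be complex unless stated otherwise. Put $N=nh^d$ and $\phi(z)=f(1,z)=z^{1-\alpha}$. No derivative of $\phi$ vanishes at $1$. Let $\chi$ be a smooth function equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$.

### 6.1 Lemmas

**Properties of the Mirrored Kernel.** When $d=1$, we have $Wu=K_h*\bar u$, where $\bar u$ is the even $2$-periodic extension of $u$. In any dimension, $W$ is symmetric, $W1=1$, and
$$\int|W(x,y)|\,dy\le\|K\|_1^d,\qquad |W(x,y)|\le Ch^{-d}\,\mathbf 1\{y\in U_x\},\tag{2}$$
where $U_x=\{y\in\mathcal X:\|y-x\|_\infty\le h\}$. Hence $\|Wu-u\|_\infty\le Ch^{\min\{\beta,1\}}\|u\|_{C^\beta}$. On functions of $x_1$ alone, $W$ acts as the one-dimensional operator. In particular, for integers $l$,
$$W\cos(\pi lx_1)=\widehat K(\pi lh)\cos(\pi lx_1).\tag{3}$$

**Lemma 1 (Periodic Smoothing).** *Let $K$ have order $k$, and let $v,z$ be $2$-periodic functions in a bounded subset of $C^\beta(\mathbb R)$. Then*
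$$\|K_h*v-v\|_\infty\le Ch^{\min\{\beta,k\}},\qquad\Big|\int_0^2z\,(K_h*v-v)\Big|\le Ch^{\min\{2\beta,k\}}.$$

*Proof.* The first bound follows from Taylor's theorem. The integral in the second equals $\int K(s)[H(hs)-H(0)]\,ds$, where
$$H(t)=\tfrac12\int_0^2z(x)\,[v(x+t)+v(x-t)]\,dx .$$
Placing $\ell$ derivatives on each factor shows that $H\in C^{2\ell}$ and
$$H^{(2\ell)}(0)-H^{(2\ell)}(t)=\tfrac{(-1)^\ell}2\int_0^2\big[z^{(\ell)}(x+t)-z^{(\ell)}(x)\big]\big[v^{(\ell)}(x+t)-v^{(\ell)}(x)\big]dx .$$
This is $O(|t|^{2\beta-2\ell})$. So $H$ differs from its Taylor polynomial of degree $2\ell$ by $O(|t|^{2\beta})$. Integrating against $K$ removes the terms of degree $1,\dots,k-1$. ∎

To describe the boundary layer, define for $t\ge0$ and odd $j$
$$\psi_j(t)=2\int_t^\infty(s-t)^jK(s)\,ds,\qquad G_j(t)=t^j+\psi_j(t).$$
For even $j$, let $G_j(t)=t^j$. Note that $G_1=G$ and that $\psi_j=0$ on $[1,\infty)$. For even $i\ge0$ and odd $j$, Fubini's theorem gives
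$$\int_0^\infty t^i\psi_j(t)\,dt=\frac{i!\,j!}{(i+j+1)!}\,\mu_{i+j+1}.\tag{4}$$
For a nonempty ordered tuple $\mathbf j=(j_1,\dots,j_r)$ of positive integers with sum $|\mathbf j|$, put
$$M(\mathbf j)=\int_0^\infty\big[G_{j_1}(t)\cdots G_{j_r}(t)-t^{|\mathbf j|}\big]\,dt .$$

**Lemma 2 (Boundary Expansion).** *Let $d=1$ and let $K$ have order $k$. Let $u:[0,1]\to\mathbb C^2$ range over a bounded subset of $C^\beta$, with values in a fixed compact subset of the interior of $Q^2$. Then, uniformly for small $h$,*
$$\int_0^1[f(Wu)-f(u)]=\Gamma(u)+\Gamma\big(u(1-\cdot)\big)+O\big(h^{\min\{\gamma_*,k\}}\big).$$
*Here, with $a_j=u^{(j)}(0)/j!$,*
$$\Gamma(u)=\sum_{\mathbf j}\frac{h^{|\mathbf j|+1}}{r!}\,M(\mathbf j)\,f^{(r)}(u(0))[a_{j_1},\dots,a_{j_r}],$$
*and the sum is over tuples with entries at most $\ell$ and $|\mathbf j|\le\ell+1$.*

*Proof.* Write $\delta=h^{\min\{\gamma_*,k\}}$ and $\sigma_j(x)=x^j\chi(x)$. Let $a_j'$ be the Taylor coefficients of $u(1-\cdot)$ at $0$, and define $v$ by
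$$u(x)=v(x)+\sum_{j\le\ell,\ j\text{ odd}}\big[a_j\sigma_j(x)+a_j'\sigma_j(1-x)\big].\tag{5}$$
The odd derivatives of $v$ up to order $\ell$ vanish at both endpoints. Hence $\bar v$ is bounded in $C^\beta(\mathbb R)$, and Lemma 1 gives $e:=Wv-v=O(h^{\min\{\beta,k\}})$.

For odd $j$, we have $\bar\sigma_j(x)=x^j\chi(x)+2\max\{-x,0\}^j$ on $[-1/4,5/4]$. The first summand is smooth, so for $h\le1/4$,
$$W\sigma_j-\sigma_j=h^j\psi_j(\cdot/h)+O(h^k)\quad\text{on }[0,1].\tag{6}$$
Therefore $Wu=u+b+e+O(h^k)$, where
$$b(x)=\sum_{j\le\ell,\ j\text{ odd}}h^j\big[a_j\psi_j(x/h)+a_j'\psi_j((1-x)/h)\big].$$
The function $b$ is $O(h)$ and is supported within distance $h$ of the endpoints. Thus $\int(|e||b|+|e|^2)=O(\delta)$, and Taylor's theorem gives
$$\int[f(Wu)-f(u)]=\int[f(u+b)-f(u)]+\int\nabla f(u)\cdot e+O(\delta).\tag{7}$$

We show that the last integral is $O(\delta)$. The function $\nabla f(u)$ is bounded in $C^\beta$, so it can be decomposed as in (5). The part whose even extension is $C^\beta$ contributes $O(\delta)$ by Lemma 1. For the other parts, symmetry of $W$ and (6) give
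$$\int\sigma_je=\int(W\sigma_j-\sigma_j)v=h^{j+1}\int_0^1\psi_j(t)v(ht)\,dt+O(h^k).$$
The Taylor polynomial of $v$ at $0$ has only even powers. By (4), its term of degree $i$ contributes a bounded multiple of $h^{i+j+1}\mu_{i+j+1}$, which is $O(h^k)$. The Taylor remainder contributes $O(h^{\beta+2})$. The right endpoint is treated in the same way.

Finally, the left boundary layer contributes
$$h\int_0^1\big[f(u(ht)+b(ht))-f(u(ht))\big]dt$$
to the first integral on the right of (7). Since $b=O(h)$, replacing $u(ht)$ by its Taylor polynomial of degree $\ell$ changes this by $O(h^{\beta+2})$. The result is
$$h\int_0^1\Big[f\Big(\sum_{j=0}^\ell a_jh^jG_j(t)\Big)-f\Big(\sum_{j=0}^\ell a_jh^jt^j\Big)\Big]dt .$$
Expanding $f$ at $u(0)$ gives $\Gamma(u)+O(h^{\ell+3})$, and $\ell+3\ge\beta+2$. The right boundary layer gives $\Gamma(u(1-\cdot))$ with the same error. ∎

**Lemma 3 (Smoothing Bias).** *Let $S(p,q)=\int[f(Wp,Wq)-f(p,q)]$. The following hold in every dimension, for small $h$.*

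*(a) If $K$ is real, then $|S(p,q)|\le Ch^{\min\{\gamma_*,\nu(K)\}}$ for all $p,q\in\Sigma$.*

*(b) If $m\ge\ell+1$ is odd and $M(\mathbf j)=0$ whenever $|\mathbf j|\le m$, then $|S(p,q)|\le Ch^{\gamma_*}$ for all $p,q\in\Sigma$.*

*(c) If $K$ is real, there is a $C^\infty$ density $q\in\Sigma$, independent of $h$, with $|S(1,q)|\ge ch^{\nu(K)}$.*

*Proof.* Let $u_0=(p,q)$, and obtain $u_i$ by applying the one-dimensional operator to $u_{i-1}$ in coordinate $i$. Then
$$S(p,q)=\sum_{i=1}^d\int[f(u_i)-f(u_{i-1})].$$
Each $u_i$ is uniformly within $O(h^{\min\{\beta,1\}})$ of $u_0$. Each slice of $u_{i-1}$ in direction $i$ is an integral of slices of $u_0$ against a measure of total variation at most $\|K\|_1^{i-1}$, and so is bounded in $C^\beta$. Lemma 2 therefore applies to every slice.

For (a), note that $K$ has order $\nu(K)$. Up to permutation of the entries, the coefficients with $|\mathbf j|\le3$ are
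$$\begin{aligned}&M(1)=\mu_2/2,\\&M(2)=0,\qquad M(1,1)=J_2,\\&M(3)=\mu_4/4,\qquad M(1,2)=\mu_4/12,\qquad M(1,1,1)=J_3 .\end{aligned}$$
Hence $\Gamma=O(h^{\nu(K)})$.

For (b), we have $\Gamma=0$. Also $\mu_{j+1}=(j+1)M(j)=0$ for odd $j\le m$, so $K$ has order $m+3\ge\beta+2$.

For (c), first suppose that $\nu=2$, or that $\nu=4$ and $\mu_4\ne0$. Then $|\widehat K(\pi h)-1|\asymp h^\nu$. The map $a\mapsto\int_0^1\phi(1+a\cos\pi x)\,dx$ has nonzero derivative at small $a\ne0$. By (3), the density $q=1+a\cos\pi x_1$ has the required property.

In the remaining cases, let $q\in\Sigma$ be a smooth function of $x_1$ that equals $1$ near $x_1=1$ and equals $1+a_1x_1+a_2x_1^2$ near $x_1=0$, where
$$a_2=-\frac{\phi^{(4)}(1)}{6\phi'''(1)}\,a_1^2 .$$
Such a density exists for small $a_1\ne0$. Since $q$ is smooth, we may apply Lemma 2 with smoothness $6$ in place of $\beta$. The right endpoint contributes nothing.

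If $\nu=3$, then $K$ has order $4$ and $S(1,q)=\frac12\phi''(1)a_1^2J_2h^3+O(h^4)$.

If $\nu=4$ and $\mu_4=0$, then $K$ has order $6$ and $S(1,q)=\frac16\phi'''(1)a_1^3J_3h^4+O(h^5)$, with $J_3\neq0$.

If $\nu=5$, then $K$ has order $6$. Using $a_3=a_4=0$ and $M(2,2)=0$, we obtain
$$\begin{aligned}S(1,q)&=h^5\Big[\frac{\phi^{(4)}(1)a_1^4}{24}\int_0^1(G^4-t^4)\,dt+\frac{\phi'''(1)a_1^2a_2}{2}\int_0^1(G^2t^2-t^4)\,dt\Big]+O(h^6)\\&=h^5\,\frac{\phi^{(4)}(1)a_1^4}{24}\int_0^1\big(G(t)^2-t^2\big)^2dt+O(h^6).\end{aligned}$$
The function $G$ is even and $C^1$, so $G'(0)=0$. It therefore cannot satisfy $|G(t)|=t$ on $[0,1]$, and the last integral is positive. ∎

**Lemma 4 (Fluctuations).** *Let $p,q\in\Sigma$, let $h$ be small, and let $N\ge1$. Fix $x$, and let $P_m$ be the Taylor polynomial of $f$ of degree $m$ at $(Wp(x),Wq(x))$. Then*
$$\big(\mathbb E\,|(F-P_m)(\tilde p(x),\tilde q(x))|^2\big)^{1/2}\le C_mN^{-(m+1)/2}.$$

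*Proof.* Let $\xi=(\xi_1,\xi_2)=(\tilde p-Wp,\tilde q-Wq)(x)$. The function $F$ is bounded, and it equals $f$ on a ball of fixed radius around the expansion point. So the remainder is at most $C_m|\xi|^{m+1}$ for every value of $\xi$. By (2), each coordinate of $\xi$ is a sum of independent centered variables bounded by $C/N$, with total variance at most $C/N$. Bernstein's inequality, applied to real and imaginary parts, gives $\mathbb E|\xi|^j\le C_jN^{-j/2}$. ∎

**Lemma 5 (Power Sums).** *Given $j_0\ge1$ and complex numbers $c_{r,i}$ for $1\le r\le m$ and $0\le i\le m$, there is a finitely supported complex sequence $(z_j)_{j\ge j_0}$ with $\sum_jz_j^r\,j^i=c_{r,i}$ for all these $r,i$.*

*Proof.* We append one block of entries for each $r=1,\dots,m$ in turn. It suffices to construct a block, starting at any given position $j_1$, whose sums vanish for exponents below $r$ and take prescribed values for exponent $r$.

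Let $B=r^{m+1}$. For $0\le j<B$, let $\epsilon_j=\exp(2\pi\mathrm i\,\mathrm{ds}(j)/r)$, where $\mathrm{ds}(j)$ is the digit sum of $j$ in base $r$. For $r=1$, this word is the single letter $1$. If $1\le s<r$, then
$$\sum_{j<B}\epsilon_j^sx^j=\prod_{l=0}^m\sum_{a=0}^{r-1}e^{2\pi\mathrm isa/r}x^{ar^l}$$
vanishes to order at least $m+1$ at $x=1$. Hence $\sum_j\epsilon_j^sP(j)=0$ for every polynomial $P$ of degree at most $m$.

Concatenate $m+1$ copies of this word, multiplied by $\zeta_0,\dots,\zeta_m$. The sums for exponents below $r$ vanish, and those for exponent $r$ are
$$\sum_{l=0}^m\zeta_l^r\sum_{j<B}(j_1+lB+j)^i,\qquad 0\le i\le m .$$
This is an invertible linear function of $(\zeta_0^r,\dots,\zeta_m^r)$. Indeed, $P\mapsto\sum_{j<B}P(\cdot+j)$ is a bijection on polynomials of degree at most $m$, and such a polynomial is determined by its values at $m+1$ points. Solve the system and take $r$th roots. ∎

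### 6.2 Construction of Kernels

*Proof of Theorem 2.* Let $K$ be real with $\mu_2=0$. The even function $\psi=G-|t|$ has Fourier transform $2(1-\widehat K)/\omega^2$. By Plancherel's theorem,
$$\int_0^\infty\psi^2=\frac2\pi\int_0^\infty\frac{(1-\widehat K)^2}{\omega^4}\,d\omega .$$
Since $\int_0^\infty(\cos\omega s-1+\omega^2s^2/2)\,\omega^{-4}d\omega=\pi|s|^3/12$, we also have
$$2\int_0^\infty t\psi(t)\,dt=\frac13\int|s|^3K(s)\,ds=\frac4\pi\int_0^\infty\frac{\widehat K-1}{\omega^4}\,d\omega .$$
Adding these identities gives
$$J_2=\frac2\pi\int_0^\infty\frac{\widehat K(\omega)^2-1}{\omega^4}\,d\omega .\tag{8}$$
As $\widehat K$ tends to zero at infinity, $|\widehat K|\le1$ implies $J_2<0$. This proves the second assertion.

For the first, let $\Delta$ be the triangular density on $[-1/3,1/3]$, and put
$$K^\circ=3\Delta-3\Delta*\Delta+\Delta*\Delta*\Delta .$$
Its transform is $1-(1-\widehat\Delta)^3\in[0,1]$. Thus $K^\circ$ has $\mu_2=\mu_4=0$, and its value $J_2^\circ$ of $J_2$ is negative by (8). Let $G^\circ$ be its smoothed corner.

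Let $V$ be the space of real $\eta\in C_c^\infty(0,1)$ with $\int\eta=\int t^2\eta=0$. For $\eta\in V$, integration by parts shows that $K^\circ(s)+\frac12\eta''(|s|)$ is a kernel with $\mu_2=\mu_4=0$ and with $G=G^\circ+\eta$ on $[0,1]$. We regard $J_2$ and $J_3$ as functions on $V$ and seek a common zero.

Choose $\eta\in V$ with $\int\eta^2=1$ and $\int\eta^3\ne0$. To obtain one, take a sufficiently narrow positive bump of unit mass, cancel its two moments with bounded multiples of two fixed bumps, and normalize. For small $\epsilon>0$, let $\eta_\epsilon=\epsilon^{-1/2}\eta(\cdot/\epsilon)\in V$. Uniformly for bounded $a$,
$$J_2(a\eta_\epsilon)=J_2^\circ+2a\!\int G^\circ\eta_\epsilon+a^2,\qquad J_3(a\eta_\epsilon)=a^3\epsilon^{-1/2}\!\int\eta^3+O(1).$$
Since $\int G^\circ\eta_\epsilon\to0$, the first expression has two roots $a_\pm\to\pm\sqrt{-J_2^\circ}$. For small $\epsilon$, the values of $J_3$ at $a_+\eta_\epsilon$ and $a_-\eta_\epsilon$ have opposite signs.

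Fix such an $\epsilon$. On the plane spanned by $\eta$ and $\eta_\epsilon$, the quadratic $J_2$ has positive definite leading part and is negative at the origin. Its zero set is therefore an ellipse containing both points. By continuity, $J_3$ vanishes somewhere on this ellipse. ∎

**Lemma 6 (Complex Kernels).** *For every odd $m$, there is a complex kernel with $M(\mathbf j)=0$ whenever $|\mathbf j|\le m$.*

*Proof.* Replacing $K$ by $\lambda^{-1}K(\cdot/\lambda)$ multiplies $M(\mathbf j)$ by $\lambda^{|\mathbf j|+1}$. We may therefore allow any compact support and rescale at the end.

Let $y\in C^\infty[0,\infty)$ be complex-valued and compactly supported, with $y^{(m)}(0)=-1$. Then $K(s)=\frac12y^{(m+1)}(|s|)$ has integral $1$, and integration by parts gives $\psi_j=j!\,y^{(m-j)}$ for odd $j\le m$. Let $\Lambda(y)$ be the finite vector of integrals
$$\int_0^\infty t^i\,P\big(y,y',\dots,y^{(m-1)}\big)\,dt,$$
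where $0\le i\le m$ and $P$ ranges over the monomials of degree $1,\dots,m$. Each $M(\mathbf j)$ with $|\mathbf j|\le m$ is a linear combination of these integrals. So it suffices to arrange $\Lambda(y)=0$. Note that $\Lambda$ is additive over functions with disjoint supports.

Let $E$ be the complex linear span of $\{\Lambda(\eta):\eta\in C_c^\infty(0,\infty)\}$. We claim that every element of $E$ equals $\Lambda(\eta)$ for some such $\eta$, supported as far to the right as we wish. Indeed, let $\eta$ be supported in $(0,H)$ and let $a\in\mathbb C$. Apply Lemma 5 with $c_{r,0}=a$ and $c_{r,i}=0$ for $i\ge1$. Expanding $(t+jH)^i$ shows that
$$\Lambda\Big(\sum_jz_j\,\eta(\cdot-jH)\Big)=a\Lambda(\eta).$$
Sums of such vectors are obtained by using disjoint supports. This proves the claim.

Now take $y_0(t)=-t^m\chi(t)/m!$ for $t\ge0$. Extended by zero, it is $C^{m-1}$. Shifting it to the right and mollifying shows that $\Lambda(y_0)$ lies in the closure of $E$. Since $E$ is finite-dimensional, $\Lambda(y_0)\in E$. Choose $y_1\in C_c^\infty(1,\infty)$ with $\Lambda(y_1)=-\Lambda(y_0)$. Then $y=y_0+y_1$ has $\Lambda(y)=0$ and $y^{(m)}(0)=-1$. ∎

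### 6.3 Bias Bound

Let $\mathcal E=\sup_{p,q\in\Sigma}|\mathbb E\widehat T-T|$. Both $\widehat T$ and $T$ lie in a fixed compact subinterval of $(0,\infty)$. Section 6.4, which is independent of this section, shows that $\operatorname{Var}\widehat T\le C/n$. Hence $\mathbb E\log\widehat T=\log\mathbb E\widehat T+O(1/n)$, and
$$c\,\mathcal E-C/n\le\mathcal B\le C\mathcal E+C/n .\tag{9}$$

**Upper Bounds.** Since $\mathcal B$ is bounded, we may assume that $h$ is small and $N\ge1$. Lemma 4 with $m=1$ gives
$$\mathbb E\widehat T-T=\operatorname{Re}S(p,q)+O(1/N).\tag{10}$$
Together with (9) and Lemma 3(a), this proves the upper bound in Theorem 1. With Lemmas 3(b) and 6, it proves Theorem 3(a).

For Theorem 3(b), Lemma 5 provides $z_1,\dots,z_B$ with $\sum_jz_j=1$ and $\sum_jz_j^r=0$ for $2\le r\le m$. Let $n'=\lfloor n/B\rfloor$. Use each weight $z_j/n'$ exactly $n'$ times, and set the remaining weights to zero.

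Write $\xi_1=\sum_iw_iZ_i$, where the $Z_i=W(x,X_i)-Wp(x)$ are i.i.d., centered and bounded. Near $\lambda=0$, we have a power series $\log\mathbb Ee^{\lambda Z_1}=\sum_{r\ge2}b_r\lambda^r$. Therefore
$$\mathbb Ee^{\lambda\xi_1}=\exp\Big(\sum_{r\ge2}b_r\lambda^r\sum_iw_i^r\Big)=1+O(\lambda^{m+1}).$$
Thus $\mathbb E\xi_1^r=0$ for $1\le r\le m$, and the same holds for the independent variable $\xi_2$. It follows that $\mathbb EP_m(\tilde p,\tilde q)=f(Wp,Wq)$. By Lemma 4, the error in (10) improves to $O(N^{-(m+1)/2})$, which proves Theorem 3(b).

**Lower Bounds.** We first show that the exponent $\gamma_*$ cannot be improved, even over $\mathbb C$.

**Lemma 7 (Rough Densities).** *There are $h_0,N_0$ such that $\mathcal E\ge ch^{\gamma_*}$ whenever $h\le h_0$ and $N\ge N_0$.*

*Proof.* Let $g_1,g_2$ be real functions with integral zero and small $C^\beta$ norm. Take $p=1$ and $q=1+sg_1+tg_2\in\Sigma$, where $s,t\in[0,1]$. Let $\Phi(s,t)=\mathbb E\widehat T-T$, and write $\|g\|_x=\sup_{U_x}|g|$. We claim that
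$$\partial_s\partial_t\,\mathbb EF(\tilde p(x),\tilde q(x))=\phi''(Wq(x))\,Wg_1(x)\,Wg_2(x)+O\big(N^{-1/2}\|g_1\|_x\|g_2\|_x\big).\tag{11}$$

To see this, fix the point $(s,t)$ at which we differentiate. Write $F=P_2+R$, where $P_2$ is the polynomial of Lemma 4 for this point, held fixed as the parameters vary. The mean $\mathbb E\tilde q$ is affine in $(s,t)$, and $\mathbb E\tilde q^2$ equals $(1-\sum_iw_i^2)(Wq)^2$ plus an affine function. Hence
$$\partial_s\partial_t\mathbb EP_2=\Big(1-\sum_iw_i^2\Big)\phi''(Wq)\,Wg_1\,Wg_2,$$
and $|\sum_iw_i^2|\le A^2/n$.

The variable $R(\tilde p(x),\tilde q(x))$ is unchanged if we merge the complement of $U_x$ into a single point. After merging, the scores of one observation are, for $a=1,2$,
$$Z_a=g_a/q\ \text{ on }U_x,\qquad Z_a=-\int_{U_x}g_a\Big/\int_{U_x^c}q\ \text{ outside }U_x.$$
They are centered, and $\mathbb EZ_a^2\le Ch^d\|g_a\|_x^2$. The law of one observation is affine in $(s,t)$, so
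$$\partial_s\partial_t\mathbb ER=\mathbb E\Big[R\sum_{i\ne j}Z_1(Y_i)Z_2(Y_j)\Big].$$
The sum has $L^2$ norm at most $\sqrt2\,n\|Z_1\|_2\|Z_2\|_2\le CN\|g_1\|_x\|g_2\|_x$. By Lemma 4, $\|R\|_2\le CN^{-3/2}$. This proves (11).

Integrate (11), subtract $\partial_s\partial_tT=\int\phi''(q)g_1g_2$, and replace both values of $\phi''$ by $\phi''(1)$. This gives
$$\begin{aligned}\partial_s\partial_t\Phi={}&\phi''(1)\operatorname{Re}\int(Wg_1\,Wg_2-g_1g_2)\\&+O\Big(\int\big(N^{-1/2}+\|g_1\|_x+\|g_2\|_x\big)\|g_1\|_x\|g_2\|_x\,dx\Big).\end{aligned}\tag{12}$$
The integral of the left side over $[0,1]^2$ is a signed sum of four values of $\Phi$, so its modulus is at most $4\mathcal E$. We make two choices of $g_1,g_2$, each with a small fixed $a>0$.

First, choose $l_0\ge1$ such that $|\widehat K|\le1/2$ on $[\pi l_0,\infty)$. Let $l=\lceil l_0/h\rceil$ and $g_1=g_2=al^{-\beta}\cos(\pi lx_1)$. By (3), the main term of (12) has modulus at least $ch^{2\beta}$. The error is $O((N^{-1/2}+h^\beta)h^{2\beta})$. Thus $\mathcal E\ge ch^{2\beta}$ for small $h$ and large $N$.

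Second, $K*G$ is even and $C^1$, so $\operatorname{Re}(K*G)(t)-t$ has right derivative $-1$ at $0$. In particular, it is not constant on $(0,\infty)$. There is therefore a real $\eta\in C_c^\infty(0,\infty)$ with $\int\eta=0$ and
$$I:=\int_0^\infty\big[\operatorname{Re}(K*G)(t)-t\big]\eta(t)\,dt\ne0 .$$
Let $g_1$ be $a$ times a fixed smooth, mean-zero function of $x_1$ that equals $x_1$ near $0$. Let $g_2=ah^\beta\eta(x_1/h)$. For small $h$, we have $WWg_1=ah\,(K*G)(x_1/h)$ on the support of $g_2$. By symmetry of $W$, the main term of (12) is $\phi''(1)a^2Ih^{\beta+2}$.

The error integrand vanishes unless $x_1\le Ch$, and there $\|g_1\|_x\le Ch$. So the error is $O((N^{-1/2}+h+h^\beta)h^{\beta+2})$. Thus $\mathcal E\ge ch^{\beta+2}$ for small $h$ and large $N$. ∎

Next, we rule out accidental cancellation at extreme bandwidths.

**Lemma 8 (Extreme Bandwidths).** *For any $h_0,N_0>0$, there is $c>0$ such that $\mathcal E\ge c$ for all large $n$ whenever $h\ge h_0$ or $N\le N_0$.*

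*Proof.* Otherwise, there is a sequence of sample sizes $n\to\infty$, bandwidths and weights along which $\mathcal E\to0$ and one of the two conditions always holds. Take $p=1$ throughout.

Suppose that $h\ge h_0$. Choose a positive integer $l$ such that $\lambda=\widehat K(\pi lh)$ always satisfies $|\lambda|\le1/2$, and let $q=1+a\cos(\pi lx_1)$. The pointwise variances of $\tilde p$ and $\tilde q$ tend to zero uniformly, so
$$\mathbb E\widehat T-T=\tfrac14\phi''(1)a^2\operatorname{Re}(\lambda^2-1)+O(a^3)+o(1).$$
For small fixed $a>0$, this contradicts $\mathcal E\to0$.

Suppose instead that $N\le N_0$, so that $h\to0$. Under $p=q=1$, let $b_{j,n}$ be the conditional mean of $\operatorname{Re}F(\tilde p(x),\tilde q(x))$, given that exactly $j$ of the $Y_i$ lie in $U_x$. These numbers are uniformly bounded and do not depend on $x\in(h,1-h)^d$. Pass to a subsequence along which $2^dN\to\theta\ge0$ and $b_{j,n}\to b_j$ for every $j$.

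Fix $q\in\Sigma$ and an interior point $x$. The number of $Y_i$ in $U_x$ converges in law to $\mathrm{Poisson}(\theta q(x))$. Given this number, the law of their positions is within $o(1)$ of uniform in total variation. By dominated convergence,
$$\mathbb E\widehat T\to\int\Theta(q),\qquad\text{where}\quad\Theta(s)=e^{-\theta s}\sum_{j\ge0}b_j\frac{(\theta s)^j}{j!}.$$
The function $\Theta$ is entire and is bounded on $(0,\infty)$.

Since $\mathcal E\to0$, we have $\int(\Theta-\phi)(q)=0$ for all $q\in\Sigma$. Take $q=1+a(x_1-\frac12)$ with small $a>0$, and differentiate this identity in all smooth mean-zero directions. We find that $(\Theta-\phi)'(q(x))$ is constant in $x$. So $\Theta-\phi$ is affine near $1$, and hence on $(0,\infty)$ by analyticity. But $s^{1-\alpha}$ plus an affine function is unbounded, at infinity if $\alpha<1$ and at zero if $\alpha>1$. This contradicts the boundedness of $\Theta$. ∎

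Theorem 3(c) follows from Lemmas 7 and 8 and from (9). Indeed, $N\ge1$ implies $h^{\gamma_*}\ge n^{-\gamma_*/d}$, which dominates $1/n$ when $\gamma_*<d$.

It remains to prove the lower bound in Theorem 1. Let the kernel and weights be real, and take $p=q=1$. Lemma 4 with $m=2$ gives
$$\mathbb E\widehat T-T=\alpha(\alpha-1)\int\operatorname{Var}\tilde p(x)\,dx+O(N^{-3/2}).$$
For $x\in(h,1-h)^d$ and small $h$,
$$\operatorname{Var}\tilde p(x)=\Big(\sum_iw_i^2\Big)\big(h^{-d}\|K\|_2^{2d}-1\big)\ge c/N .$$
Hence $\mathcal E\ge c/N$ for small $h$ and large $N$. Lemma 3(c) and (10) give $\mathcal E\ge ch^{\nu(K)}-C/N$. These two bounds together imply $\mathcal E\ge ch^{\nu(K)}$. Combining them with Lemma 7, we obtain
$$\mathcal E\ge c\,(h^\gamma+1/N)\qquad\text{for }h\le h_0,\ N\ge N_0 .$$
After decreasing $h_0$, this absorbs the term $C/n=Ch^d/N$ in (9). Lemma 8 covers all other bandwidths. ∎

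### 6.4 Variance Bound

By (2) and symmetry, replacing one observation changes $\tilde p$ or $\tilde q$ by at most $2A\|K\|_1^d/n$ in $L^1$. The function $F$ is Lipschitz, and the logarithm is Lipschitz on the range of $\widehat T$. So each of $\widehat T$ and $\widehat D$ changes by at most $\delta=C_0A\|K\|_1^d/n$, where $C_0$ depends only on $\alpha$ and $Q$.

McDiarmid's (1989) inequality states that a function of $2n$ independent variables with differences bounded by $\delta$ deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-\varepsilon^2/(n\delta^2))$. This proves (1). Integrating the tail shows that both variances are $O(1/n)$. ∎

## 7 Example

Let $P_4(s)=(35s^4-30s^2+3)/8$, and consider the kernels
$$K(s)=\tfrac38(3-5s^2)+aP_4(s),\qquad|s|\le1 .$$
All of them have $\mu_2=0$. Direct integration gives, for $t\in[0,1]$,
$$G(t)=\frac{3+18t^2-5t^4}{16}+\frac a{24}(1-t^2)^2(7t^2-1),$$
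and
$$\mu_4=\frac{16a-27}{315},\qquad J_2=\frac{48a^2+728a-1573}{90090}.$$

The familiar fourth-order kernels ($a=0$ and $a=3/4$) have mirror order $3$. So does the sixth-order kernel ($a=27/16$). In contrast, $a=(10\sqrt{130}-91)/12\approx1.918$ gives a fourth-order kernel with mirror order $4$. For $d=4$ and $\beta\ge2$, this kernel attains the parametric rate with $h=n^{-1/8}$, whereas the sixth-order kernel misses it at every bandwidth.

The experiment of Singh and Póczos (2014a) uses truncated Gaussians in $d=3$ and the Epanechnikov kernel, which has mirror order $2$. For $\beta\ge1$, the best worst-case rate of that kernel over $\Sigma$ is $n^{-2/5}$. Any kernel in the family above, with $h=n^{-1/6}$, attains $n^{-1/2}$ once $\beta\ge3/2$. This guarantee covers the truncated Gaussians.

## 8 Conclusion

We have determined the worst-case bias of the mirror-image Rényi divergence estimator over Hölder densities bounded above and away from zero, with no boundary condition, for every real kernel satisfying the assumptions of Section 3.3. Nonlinear moment conditions reduce the boundary bias to order $h^5$, and positivity prevents any further reduction. Complex kernels remove this barrier and retain exponential concentration.

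Our kernel of mirror order five and our complex kernels come from existence arguments. We have not bounded their $L^1$ norms, which enter (1) and may be very large. We also leave open kernels whose shape changes with $n$, and the borderline case $\gamma_*=d/2$ of Theorem 3.
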